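# A cube-root law for the entropy retained by postselection in monitored Haar-random dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider qubits that start maximally mixed and undergo independent global Haar-random unitaries. Each unitary is followed by a projective measurement of a fixed number of qubits, with $B$ outcomes. A typical measurement record purifies the state in an exponentially long time $t_*$. We ask how much entropy the *best* record retains. We prove that, as $t_*\to\infty$, the largest entropy that a record can revisit at arbitrarily late times is $\frac13\ln(24t_*\ln B)+o(1)$, or one third of the qubits. Below this threshold, the records that retain $k\asymp t_*^{1/3}$ levels have Hausdorff dimension $1-k^3/(24t_*\ln B)+o(1)$. For $B=2$, selecting outcomes without knowledge of future unitaries changes the constant $24\ln2$ to $24/\pi$. Always selecting the least likely outcome keeps the time-averaged von Neumann entropy within a constant of the optimum.

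## I. Introduction

A weakly monitored quantum system forgets its initial state very slowly [1]. The simplest model of this effect alternates a Haar-random unitary on $\mathcal V$ qubits with a measurement of some of them [2, 3]. De Luca, Liu, Nahum and Zhou [4] described it by a gas of kinks between permutations, each of weight $1/t_*$. The entropy behaves as $\ln(t_*/t)$ for $t\ll t_*$ and then decays to zero. They found two universal forms for the decay, one for outcomes drawn by Born's rule and one for outcomes fixed in advance.

These are two ways of picking one record out of $B^t$, where $B$ is the number of outcomes per step. Here we ask how much entropy can be kept if the record is picked as favorably as possible. For fixed $B$ and $t_*\to\infty$, the answer for every Rényi index $n>0$ is, almost surely,

$$
\sup_{\text{records}}\ \limsup_{t\to\infty}S_n(t)=\frac13\ln\big(24\,t_*\ln B\big)+o(1).\tag{1}
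$$

When one qubit is measured per step, $t_*=2^{\mathcal V}$ and Eq. (1) is about $\mathcal V/3+1.35$ bits. If the selector cannot see future unitaries, the optimum is about $\mathcal V/3+0.98$ bits.

The exponent has a simple heuristic origin. Consider the logarithms of the $k$ largest eigenvalues of the state. Level repulsion drives this vector away from degeneracy at a speed of order $k^{3/2}/t_*$. Choosing an outcome pushes it a distance of order $t_*^{-1/2}$ in any one desired direction. The two effects balance at $k\sim t_*^{1/3}$.

The sharp constants concern entropies that recur at arbitrarily late times. Time averages are determined here up to an additive constant, and a very simple rule is optimal to that accuracy: always keep the least likely outcome. We also show that, with high probability, no record exceeds the typical entropy $\ln(t_*/t)$ by more than a constant before $t\sim t_*^{2/3}$.

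Earlier work on purification mostly concerns typical or averaged records. Maassen and Kümmerer proved that Born-almost every record purifies when there are no dark subspaces [5], and Ref. [6] gives explicit exponential rates. For Haar dynamics, Ref. [2] found the purification time and observed that the purity can decrease along a trajectory. Scaling limits are studied in Refs. [4, 7, 8] and, for independent matrices, in Ref. [9]. To our knowledge, the entropy retained by the best record has not been determined in this literature.

Our question resembles that of the joint spectrum of a set of matrices [10]. It is also a multiplicative analogue of online balancing of random vectors and matrices [11, 12], from which we borrow the idea of greedily decreasing a potential. We use Newman's factorization of invariant matrix products [13]. The exponent in Eq. (7) below is the one that governs return probabilities of isotropic walks on semisimple groups [14].

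The main difficulty is that all records share the same unitaries, so they are not independent branches of a tree. We use independence only asymptotically, and only over a bounded number of steps.

## II. Model and effective description

We first state the results. We then extend the eigenvalues of the kink gas to real arguments and relate them to the spectrum of the state. No replica limit is taken anywhere.

### A. Definitions and results

Let $D=Bd$, and let $P_1,\dots,P_B$ be orthogonal projectors of rank $d$ on $\mathbb C^D$ that sum to $1$. The purification time of Ref. [4] is

$$
t_*=q=\Big(\frac1d-\frac1D\Big)^{-1}=\frac D{B-1}.
$$

Let $U_1,U_2,\dots$ be independent Haar unitaries. For a record $(a_1,a_2,\dots)\in\{1,\dots,B\}^{\mathbb N}$, put

$$
m_t(a)=\sqrt B\,P_aU_t,\qquad M_t=m_t(a_t)\cdots m_1(a_1),\qquad \rho_t=\frac{M_tM_t^\dagger}{\operatorname{tr}M_tM_t^\dagger}.
$$

Write $p_1\ge p_2\ge\cdots$ for the eigenvalues of $\rho_t$ and $S_n(t)$ for its Rényi entropies. Define

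$$
\tau_k=\sum_{j\ge k}p_j,\qquad I_k=\frac{k(k^2-1)}{24q}.
$$

We use a weak and a strong notion of retaining $k$ levels.

- $\mathcal A_k$ is the set of records with $\limsup_t\tau_k>0$.
- $\mathcal E_k\subset\mathcal A_k$ is the set of records along which the spectrum has $(1/k,\dots,1/k,0,\dots,0)$ as a limit point.

Two records that agree for exactly $t$ initial steps are at distance $B^{-t}$, and $\dim$ denotes Hausdorff dimension.

Throughout, $B\ge2$ is fixed and constants may depend on it. The symbol $o(1)$ refers to $q\to\infty$, and the limit $t\to\infty$ is always taken first. Probabilities refer to the unitaries and to any auxiliary randomness of a selection rule.

**Theorem 1.**

(i) Let $2\le k\le d$. Almost surely, $\mathcal A_k$ is empty if $I_k>\ln B$, and $\dim\mathcal A_k\le1-I_k/\ln B$ otherwise.

(ii) Let $k^3/(24q)\to\eta_0\in(0,\ln B)$ and let $\epsilon>0$. For all large $q$, almost surely, $\dim\mathcal E_k\ge1-\eta_0/\ln B-\epsilon$.

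A record outside $\mathcal A_k$ has $\limsup S_n\le\ln(k-1)$, and a record in $\mathcal E_k$ has $\limsup S_n\ge\ln k$. Theorem 1 therefore implies Eq. (1).

Call a selection rule *causal* if $a_t$ is a function of $U_1,\dots,U_t$ and of independent auxiliary randomness.

**Theorem 2.** Let $B=2$ and $k^3/q\to\kappa$. The following hold for all large $q$.

(i) If $\kappa>24/\pi$, every causal rule has $\tau_k\to0$ almost surely.

(ii) If $8\ln2<\kappa<24/\pi$, some causal rule almost surely produces a record in $\mathcal E_k$.

Hence the best causal value of $\limsup_tS_n$ is $\frac13\ln(24q/\pi)+o(1)$.

**Theorem 3.** The following hold for all large $q$.

(i) With probability at least $1-e^{-q^{2/3}}$, every record satisfies, for all $t\ge1$ and $n>0$,

$$
S_n(t)\le\ln\max\{q/t,\ q^{1/3}\}+C_n .
$$

(ii) Select at each step the outcome with the smallest conditional Born probability. Then, for every $T\ge1$,

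$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\,S_2(t)\ge\frac13\ln q-C .
$$

The same bound holds almost surely for $\liminf_T T^{-1}\sum_{t<T}S_2(t)$. Since $S_1\ge S_2$, both bounds apply to the von Neumann entropy.

### B. Kink-gas eigenvalues at real arguments

A *frame* is a $D\times k$ isometry, with $k\le d$. For a matrix $X$, let $r_j(X)$ be the squared distance of its $j$th column from the span of the earlier columns. Then $\det X^\dagger X=\prod_jr_j(X)$. If $F'$ is the frame obtained from $MF$ by Gram–Schmidt, then

$$
r_j(mMF)=r_j(mF')\,r_j(MF).\tag{2}
$$

Fix a frame $F$, and let $u_j$ be the columns of $UF$. Given $u_1,\dots,u_{j-1}$, the vector $u_j$ is uniform on the unit sphere of their orthogonal complement. The number $r_j(P_aUF)$ is the squared norm of the projection of $u_j$ onto the intersection of this complement with the range of $P_a$. That intersection has dimension $d-j+1$ almost surely. So the $r_j(P_aUF)$ are independent $\mathrm{Beta}(d-j+1,D-d)$ variables.

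By Eq. (2), for a fixed record and real $\lambda_j>-(d-j+1)$,

$$
\mathbb E\prod_{j=1}^kr_j(M_tF)^{\lambda_j}=\Phi(\lambda)^t,\qquad
\Phi(\lambda)=\prod_{j=1}^kB^{\lambda_j}\prod_{i=d}^{D-1}\frac{i-j+1}{i-j+1+\lambda_j}.\tag{3}
$$

Suppose that $k$ and $\max|\lambda_j|$ are $O(q^{1/3})$. We expand the logarithm using

$$
\sum_{i=d}^{D-1}\frac1{i-j+1}=\ln B+\frac{j-\frac12}q+O\Big(\frac{j^2}{q^2}\Big),\qquad
\sum_{i=d}^{D-1}\frac1{(i-j+1)^2}=\frac1q+O\Big(\frac j{q^2}\Big).
$$

This gives

$$
\ln\Phi(\lambda)=\frac{\nu(\lambda)}q+O(q^{-2/3}),\qquad \nu(\lambda)=\frac12\sum_j\lambda_j(\lambda_j+1-2j).\tag{4}
$$

For a partition $\lambda$, the number $\nu(\lambda)$ is an eigenvalue of the kink-gas generator of Ref. [4]. We will need vectors with negative entries.

### C. Two facts about Haar measure

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert–Schmidt or Euclidean norm, and $T^\circ$ for the traceless part of $T$.

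The first fact is concentration [15, Theorems 5.16 and 5.17]. A real $\Lambda$-Lipschitz function $f$ of independent Haar unitaries, in the Hilbert–Schmidt metric, satisfies

$$
\mathbb P(|f-\mathbb Ef|>y)\le2e^{-cDy^2/\Lambda^2},\qquad \operatorname{Var}f\le\frac CD\,\mathbb E|\nabla f|^2.\tag{5}
$$

The second is the Weingarten formula [16]. For fixed $N$,

$$
\mathbb E\prod_{l=1}^N\operatorname{tr}(T_lU^\dagger Z_lU)=\sum_{\sigma,\pi\in S_N}\mathrm{Wg}(\sigma\pi)\operatorname{tr}_\sigma(T)\operatorname{tr}_\pi(Z).\tag{6}
$$

Here $\operatorname{tr}_\sigma$ is the product of traces along the cycles of $\sigma$, and $\mathrm{Wg}(\sigma)=D^{-N}[\delta_{\sigma,\mathrm{id}}+O(1/D)]$. For $N=2$ and traceless $Z_l$, the sum equals $\operatorname{tr}(T_1^\circ T_2^\circ)\operatorname{tr}(Z_1Z_2)/(D^2-1)$.

We apply this to the traceless matrices $Z_a=BP_a-1$, for which $\operatorname{tr}Z_aZ_{a'}=D(B\delta_{aa'}-1)$.

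### D. The cost of keeping $k$ levels

Among vectors of length $k$ with zero sum, $\nu$ is minimized by

$$
s_j=j-\frac{k+1}2,\qquad \|s\|_2^2=\frac{k(k^2-1)}{12}.\tag{7}
$$

Put $c_i=i-(k-1)/2$. The entries of $s$ are symmetric about zero, and $\sum_ic_i^{-2}\ge\sum_ii^{-2}\ge1/q$. Therefore

$$
\Phi(s)=\prod_{i=d}^{D-1}\prod_{j=1}^k\Big(1-\frac{s_j^2}{c_i^2}\Big)^{1/2}\le e^{-I_k}.\tag{8}
$$

Let $J(X)=\prod_jr_j(X)^{s_j}$, and let $\gamma$ be Euler's constant.

**Lemma 4.** Let $M$ have rank at least $k$, and let $\tau_k$ refer to $MM^\dagger/\operatorname{tr}MM^\dagger$. For a Haar-random frame $F$ and any $u>0$,

$$
(e^{-\gamma}\tau_k)^{uk^2/8}\le\mathbb E_F\,J(MF)^u .
$$

*Proof.* Since $J$ is scale invariant, assume $\operatorname{tr}MM^\dagger=1$. Let $\Gamma$ be a standard complex Gaussian $D\times k$ matrix.

Given the earlier columns, $r_j(M\Gamma)$ is a nonnegative quadratic form in the $j$th column. Its trace is $\operatorname{tr}[(1-\Pi)MM^\dagger]$, where $\Pi$ is a projector of rank $j-1$. This trace lies in $[\tau_k,1]$.

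The form is thus its trace times a convex combination of standard exponential variables, each with mean logarithm $-\gamma$. Concavity of the logarithm, used as in Ref. [17], gives

$$
\ln\tau_k-\gamma\le\mathbb E\ln r_j(M\Gamma)\le0 .
$$

The positive $s_j$ sum to at most $k^2/8$, so $\mathbb E\ln J(M\Gamma)\ge\frac{k^2}8(\ln\tau_k-\gamma)$.

Gram–Schmidt turns $\Gamma$ into a Haar frame $F$, and $J(M\Gamma)=J(MF)J(\Gamma)$. The mean of $\ln r_j(\Gamma)$ decreases with $j$, while $s_j$ increases and sums to zero. Hence $\mathbb E\ln J(\Gamma)\le0$, and the same lower bound holds for $\mathbb E_F\ln J(MF)$. Jensen's inequality finishes the proof. ∎

Combining the lemma with Eqs. (3) and (8), we obtain, for each fixed record and all $2\le k\le d$,

$$
\mathbb E\,(e^{-\gamma}\tau_k)^{k^2/8}\le e^{-I_kt}.\tag{9}
$$

## III. Bounds on what a record can retain

This section proves part (i) of each theorem.

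### A. Counting records

By Eq. (9), the expected number of words of length $t$ with $\tau_k\ge\delta$ is at most $C_{k,\delta}(Be^{-I_k})^t$.

If $I_k>\ln B$, these expectations are summable. Almost surely there are then only finitely many such words for each rational $\delta>0$, so $\mathcal A_k$ is empty.

Otherwise, let $\beta>1-I_k/\ln B$. The sum of $B^{-\beta t}$ over all such words has finite mean. For every $T$, the cylinders of those words with $t\ge T$ cover the records having $\tau_k\ge\delta$ infinitely often. These records therefore have dimension at most $\beta$. A countable union over $\delta$ proves Theorem 1(i).

### B. Finite times

Let $k_0$ be the least $k$ with $I_k\ge3\ln B$. For $k_0\le k\le d$, Eq. (9) gives

$$
\mathbb P\Big[\text{some word of length $t$ has }(e^{-1-\gamma}\tau_k)^{k^2/8}>e^{-I_kt/3}\Big]\le e^{-k^2/8}B^{-t}.
$$

Since $k_0^2/8\ge1.6\,q^{2/3}$, the sum over $k$ and $t\ge1$ is at most $e^{-q^{2/3}}$ for large $q$. Outside these events, every record obeys

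$$
\tau_k\le5\,e^{-tk/(12q)}\qquad(t\ge1,\ k\ge k_0).
$$

For $k>d$ this is trivial, because $\rho_t$ has rank at most $d$.

Put $k_1=\max\{k_0,\lceil q/t\rceil\}$. For each $l\ge0$, the eigenvalues with $lk_1\le j<(l+1)k_1$ have total weight at most $5e^{-l/12}$. For $0<n<1$, Hölder's inequality on each group gives

$$
\sum_jp_j^n\le k_1^{1-n}\sum_{l\ge0}(5e^{-l/12})^n .
$$

Thus $S_n\le\ln k_1+C_n$. For $n\ge1$ we use $S_n\le S_{1/2}$. This proves Theorem 3(i).

### C. Causal selection

Let $B=2$ and $\chi_a=\ln J(m_1(a)F)$. The joint law of $(\chi_1,\chi_2)$ does not depend on the frame. By Eq. (4), for each real $u$,

$$
\ln\mathbb E\,e^{u\chi_a}\to\Big(\frac{u^2}2-u\Big)\frac\kappa{12}.
$$

So each $\chi_a$ converges, with all moments, to a Gaussian of mean $-\kappa/12$ and variance $\kappa/12$. Bounding the maximum of two centered variables by the sum of their positive parts gives

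$$
\mathbb E\max_a\chi_a\le\mathbb E\chi_1+\mathbb E|\chi_1-\mathbb E\chi_1|\to-\frac\kappa{12}+\sqrt{\frac\kappa{6\pi}} .
$$

The limit is negative when $\kappa>24/\pi$.

Fix a large $q$. For some small $u>0$ we then have $\theta:=\mathbb E\,e^{u\max_a\chi_a}<1$. Under a causal rule, the Gram–Schmidt frame of $M_{t-1}F$ is independent of $U_t$. Equation (2) therefore gives $\mathbb EJ(M_tF)^u\le\theta^t$ for every $F$.

By Lemma 4, $\sum_t\mathbb E\,\tau_k^{uk^2/8}<\infty$. Hence $\tau_k\to0$ almost surely, which proves Theorem 2(i).

## IV. Records that retain entropy

We give two constructions, the simpler one first. Selecting the least likely outcome achieves the exponent $1/3$. A feedback rule that looks a bounded number of steps ahead achieves the sharp constants.

### A. The least likely outcome

The Born probability of a word is $B^{-t}z_t$, where $z_t=\operatorname{tr}M_tM_t^\dagger/D$. We show that $z_t$ cannot fall quickly along any record, whereas the least likely outcome makes it fall quickly whenever the purity is large.

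Take $k=\lfloor q^{1/3}\rfloor$ and a Haar frame $F$. Then $z_T=\mathbb E_F\operatorname{tr}(F^\dagger M_T^\dagger M_TF)/k$. Jensen's inequality and the arithmetic–geometric mean inequality give

$$
z_T^{-k^2}\le\mathbb E_F\det(F^\dagger M_T^\dagger M_TF)^{-k}.
$$

Since $\nu(-k,\dots,-k)=k^3$, Eqs. (3) and (4) imply $\mathbb E\sum_{\text{words}}z_T^{-k^2}\le(Be^2)^T$. By Jensen's inequality and Borel–Cantelli, any selection rule satisfies

$$
\frac{\mathbb E\ln z_T}T\ge-Cq^{-2/3},\qquad \liminf_{T\to\infty}\frac{\ln z_T}T\ge-Cq^{-2/3}\quad\text{a.s.}\tag{10}
$$

Now follow the least likely outcome. Then $z_{t+1}/z_t=1+\min_ax_a$, where $x_a=\operatorname{tr}(\rho_t^\circ U_{t+1}^\dagger Z_aU_{t+1})$.

Condition on the past. Equation (6) gives $\mathbb Ex_1=0$ and $\mathbb Ex_1^2\ge\|\rho_t^\circ\|_2^2/q$. The function $x_1$ is $2B\|\rho_t^\circ\|_2$-Lipschitz, so Eq. (5) gives $\mathbb Ex_1^4\le C\|\rho_t^\circ\|_2^4/q^2$. Hölder's inequality then yields $\mathbb E|x_1|\ge c\|\rho_t^\circ\|_2/\sqrt q$.

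The $x_a$ sum to zero, so $\min_ax_a\le\min\{0,x_1\}$. Consequently

$$
\ln\frac{z_{t+1}}{z_t}\le\min_ax_a,\qquad \mathbb E\big[\min_ax_a\,\big|\,\text{past}\big]\le-\frac{c\,\|\rho_t^\circ\|_2}{2\sqrt q}.
$$

We sum over $t$, compare with Eq. (10), and use $e^{-S_2/2}\le\|\rho_t^\circ\|_2+D^{-1/2}$. The result is

$$
\frac1T\sum_{t<T}\mathbb E\,e^{-S_2(t)/2}\le Cq^{-1/6}.
$$

The $x_a$ are bounded, so the strong law for martingales gives the same bound almost surely for the upper limit of the time average. Convexity of $S\mapsto e^{-S/2}$ proves Theorem 3(ii).

### B. Feedback with a finite horizon

Fix a block length $L$ and an integer $1\le b\le B^L$. In each block we will allow $b$ of the $B^L$ possible words.

The gain from this choice is described by a Gaussian branching random walk. For each word $v$, let $g_v\in\mathbb R^B$ be an independent centered Gaussian vector with covariance $(B\delta_{aa'}-1)/(B-1)$. For a word $w$ of length $L$, put

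$$
\xi_w=\sum_{i=1}^Lg_{w_1\cdots w_{i-1}}(w_i).
$$

Define the gain and the cost per step by

$$
\mu=\frac1L\,\mathbb E\big[\text{mean of the $b$ largest }\xi_w\big],\qquad \eta=\frac1L\ln\frac{B^L}b .
$$

**Proposition 5.** Let $k^3/q\to\kappa$ with $8\eta<\kappa<12\mu^2$. For all large $q$, the following rule almost surely produces a record in $\mathcal E_k$.

*The rule.* Fix a frame $F_0$. After $\ell$ blocks, define

$$
G_\ell=F_0^\dagger M_{\ell L}^\dagger M_{\ell L}F_0,\qquad F_\ell=M_{\ell L}F_0G_\ell^{-1/2},\qquad H_\ell=(\ln G_\ell)^\circ,\qquad R_\ell=\|H_\ell\|_2 .
$$

Let $K_w$ be the product of the next $L$ matrices $m_t$ along the word $w$, and put $Y_w=F_\ell^\dagger K_w^\dagger K_wF_\ell-1$. Choosing $w$ gives

$$
G_{\ell+1}=G_\ell^{1/2}(1+Y_w)G_\ell^{1/2}.
$$

Let $R_*$ be a sufficiently large constant times $\sqrt k$. If $R_\ell\ge R_*$, choose uniformly among the $b$ words with the smallest $\operatorname{tr}H_\ell Y_w$, breaking ties lexicographically. Otherwise, choose uniformly among all words.

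The proof has four steps, carried out in the appendices.

1. [App. A] Over one block, the variables $\operatorname{tr}H_\ell Y_w$ behave like $R_\ell\,\xi_w/\sqrt q$.
2. [App. B] If $\kappa<12\mu^2$, selection overcomes level repulsion, and $R_\ell^2$ has negative drift when $R_\ell\ge R_*$.
3. [App. C] The normalized matrix $G_\ell$ then returns infinitely often to every open set.
4. [App. D] If $\kappa>8\eta$, the other $D-k$ levels die out, and the full state returns arbitrarily close to a flat spectrum on $k$ levels.

### C. The sharp constants

For $B=2$ and $L=b=1$, the rule is causal, with $\mu=\sqrt{2/\pi}$ and $\eta=\ln2$. Proposition 5 is then Theorem 2(ii).

For Theorem 1(ii) we use Biggins' theorem on branching random walks [18], which allows dependence between siblings. In our case it states that, for $0<\alpha<\sqrt{2\ln B}$,

$$
\lim_{L\to\infty}\frac1L\ln\#\{w:\xi_w\ge\alpha L\}=\ln B-\frac{\alpha^2}2\quad\text{a.s.}
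$$

Choose $\eta'$ and $\alpha$ with $\eta_0<\alpha^2/2<\eta'<\min\{3\eta_0,\ln B\}$, and put $b=\lceil B^Le^{-L\eta'}\rceil$. With probability tending to one as $L\to\infty$, at least $b$ words have $\xi_w\ge\alpha L$. The mean of the $b$ largest values is never negative, because $\sum_w\xi_w=0$. We can therefore fix $L$ so that $\mu>\sqrt{2\eta_0}$. Since also $\eta\le\eta'<3\eta_0$, Proposition 5 applies with $\kappa=24\eta_0$.

By Fubini's theorem, for almost every sequence of unitaries, the conditional law of the selected record is carried by $\mathcal E_k$. This law gives mass at most $b^{-\ell}$ to each cylinder of length $\ell L$. The mass distribution principle gives

$$
\dim\mathcal E_k\ge\frac{\ln b}{L\ln B}\ge1-\frac{\eta'}{\ln B}.
$$

Taking $\eta'$ close to $\eta_0$ proves Theorem 1(ii).

## V. Conclusions and future extensions

In monitored Haar dynamics with a fixed number of outcomes, keeping $k\asymp t_*^{1/3}$ levels costs $k^3/(24t_*)$ nats of record entropy per step. The record supplies $\ln B$ nats per step, and arbitrarily nearly all of this supply can be used by looking a bounded distance ahead. One third of the qubits can therefore be retained. We close with questions that are not settled here.

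**Time averages:** The best long-time average of $S_1$ is $\frac13\ln t_*+O(1)$. We have not determined the additive constant, either for the optimal record or for the least likely outcomes.

**Other measurements and local circuits:** Equation (1) involves only the elementary kink weight and the number of outcomes. It is natural to ask whether the exponent $1/3$ holds throughout the universality class of Ref. [4]. Our bounds use moments of order $t_*^{2/3}$, which may be sensitive to the rare strongly purifying steps identified there.

**Clifford circuits:** In a fixed stabilizer circuit the entropy does not depend on the outcomes, so postselection gains nothing. It would be interesting to know how much non-Clifford dynamics is needed to recover the cube-root law.

## Appendix A: One block

In the appendices, $k\asymp q^{1/3}$, and constants may depend on $B,L,b,\kappa$. We condition on the past and label the unitaries of the current block $U_1,\dots,U_L$. All estimates are uniform in the current frame $F$. For a word $v$ of length $i\le L$, put $V_v=m_i(v_i)\cdots m_1(v_1)F$.

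**Overlaps.** Let $v,v'$ have equal length. Since $\mathbb E\,m(a)^\dagger m(a')=\delta_{aa'}$, the matrix $V_v^\dagger V_{v'}$ has mean $\delta_{vv'}$. It is a $C$-Lipschitz function of the unitaries in Hilbert–Schmidt norm. We apply Eq. (5) to its matrix elements between points of a $\frac14$-net of the unit sphere of $\mathbb C^k$. This gives

$$
\mathbb P\big(\|V_v^\dagger V_{v'}-\delta_{vv'}\|>y\big)\le Ce^{Ck-cqy^2}.\tag{A1}
$$

In particular, $\mathbb E\|Y_w\|^p\le C_p(k/q)^{p/2}$ and $\mathbb P(\|Y_w\|>\frac12)\le e^{-cq}$ for large $q$.

**Second moments.** Telescoping gives the martingale decomposition

$$
Y_w=\sum_{i=1}^LV_{w_1\cdots w_{i-1}}^\dagger U_i^\dagger Z_{w_i}U_iV_{w_1\cdots w_{i-1}}.\tag{A2}
$$

For vectors $u,u'$, Eq. (6) gives

$$
\mathbb E|u^\dagger U^\dagger Z_aUu'|^2=\frac{D(B-1)}{D^2-1}\Big(\|u\|_2^2\|u'\|_2^2-\frac{|u^\dagger u'|^2}D\Big).
$$

We apply this to the columns of $V_v$ and use Eq. (A1). Uniformly in $i,j$,

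$$
\mathbb E|(Y_w)_{ij}|^2=\frac{L+o(1)}q.\tag{A3}
$$

**Gaussian limit.** Let $H$ be any sequence of Hermitian $k\times k$ matrices with $\|H\|_2=1$, and put $T_v=(V_vHV_v^\dagger)^\circ$. By Eq. (A2), the increments of $\sqrt q\operatorname{tr}HY_w$ at step $i$ are

$$
x_{v,a}=\sqrt q\,\operatorname{tr}(T_vU_i^\dagger Z_aU_i),\qquad |v|=i-1.
$$

We have $\|T_v\|_2\le C$ and $|\operatorname{tr}V_vHV_v^\dagger|^2/D\le Ck/D$. Equation (A1) then shows that $\operatorname{tr}T_vT_{v'}\to\delta_{vv'}$ in probability.

Condition on the earlier unitaries, and compute a joint moment of order $N$ using Eq. (6). Every $\operatorname{tr}_\sigma(T)$ is $O(1)$. The factor $\operatorname{tr}_\pi(Z)$ vanishes if $\pi$ has a fixed point, and is otherwise $O(D^{\#\text{cycles}})$. After multiplication by $q^{N/2}$, only the terms in which $\sigma=\pi$ is a pairing survive.

This is Wick's formula, with limiting covariance $\delta_{vv'}(B\delta_{aa'}-1)/(B-1)$. The conditional moments are bounded and converge in probability to constants. Conditioning successively on $i=L,\dots,1$ shows that $(\sqrt q\operatorname{tr}HY_w)_w\to(\xi_w)_w$ in all joint moments.

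The limit is Gaussian and symmetric. Hence, uniformly in Hermitian $H$ of any norm,

$$
\mathbb E\big[\text{mean of the $b$ smallest }\operatorname{tr}HY_w\big]=-\frac{L\mu+o(1)}{\sqrt q}\,\|H\|_2.\tag{A4}
$$

## Appendix B: Selection against level repulsion

Rotate the frame so that $H=H_\ell$ is diagonal, with entries $h_1\ge\dots\ge h_k$. Write $R=R_\ell$ and $R'=R_{\ell+1}$. Removing a trace cannot increase the Hilbert–Schmidt norm, so

$$
R'^2\le\operatorname{tr}\ln^2\big(e^{H/2}(1+Y)e^{H/2}\big).
$$

**An exact formula.** Differentiation in $h$ verifies the identity

$$
\frac{h^2}2=\int_{-\infty}^\infty\big[\ln(1+e^{h+y})-\ln(1+e^y)-h\,\mathbf 1_{y>0}\big]\,dy .
$$

We sum it over the logarithms of the eigenvalues before and after the update. With $\Theta_y=(1+e^{-H-y})^{-1}$, this gives

$$
\frac{R'^2-R^2}2\le\int_{-\infty}^\infty\big[\ln\det(1+\Theta_yY)-\mathbf 1_{y>0}\ln\det(1+Y)\big]\,dy.\tag{B1}
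$$

The diagonal entries $\theta_i(y)$ of $\Theta_y$ satisfy

$$
\int(\theta_i-\mathbf 1_{y>0})=h_i,\qquad \int\theta_i(1-\theta_i)=1,\qquad \int|\theta_i-\mathbf 1_{y>0}|\le|h_i|+2 .
$$

**Expansion.** Suppose $\|Y\|\le\frac12$, and expand both logarithms in Eq. (B1). Replacing one factor at a time shows that

$$
\big|\operatorname{tr}(\Theta_yY)^p-\mathbf 1_{y>0}\operatorname{tr}Y^p\big|\le p\,\|Y\|^p\sum_i|\theta_i-\mathbf 1_{y>0}| .
$$

Using this for $p\ge3$, we obtain

$$
\frac{R'^2-R^2}2\le\operatorname{tr}HY+Q(Y)+2\|Y\|^3(\sqrt k\,R+2k),\tag{B2}
$$

where

$$
Q(Y)=\frac12\sum_{i,j}c_{ij}|Y_{ij}|^2,\qquad c_{ij}=\int(\mathbf 1_{y>0}-\theta_i\theta_j)\,dy .
$$

For $h_i\ge h_j$, the last integrand is $(\mathbf 1_{y>0}-\theta_j)+\theta_j(1-\theta_i)$. Hence $-h_j\le c_{ij}\le1-h_j$. Since $\sum_jh_j=0$,

$$
\frac12\sum_{i,j}c_{ij}\le\frac{k^2}2-\frac12\sum_j(2j-1)h_j=\frac{k^2}2-\sum_js_jh_j\le\frac{k^2}2+\|s\|_2R.\tag{B3}
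$$

We also have $\sum c_{ij}^2\le Ck(R+\sqrt k)^2$, and thus $\sum|c_{ij}|\le Ck^{3/2}(R+\sqrt k)$.

**Error terms.** Call a term *negligible* if it is $o(q^{-1/2})(R+\sqrt k)$, uniformly in $H$. The number of words is fixed, so an error for the selected word can be bounded by the sum of the errors for all words.

1. By Eqs. (A3) and (B3), $\mathbb EQ(Y_w)\le\frac Lq\big(\frac{k^2}2+\|s\|_2R\big)$ up to a negligible term.

2. We have $|\nabla Q|^2\le C\sum c_{ij}^2|Y_{ij}|^2$. Equations (5) and (A3) give $\operatorname{Var}Q(Y_w)\le Cq^{-2}k(R+\sqrt k)^2$. Selection therefore changes the mean of $Q$ negligibly.

3. By Eq. (A1), the cubic term in Eq. (B2) has mean $O(k^2q^{-3/2})(R+\sqrt k)$, which is negligible.

4. The event $\max_w\|Y_w\|>\frac12$ has probability at most $Ce^{-cq}$. On this event we use $R'\le R+\|\ln(1+Y)\|_2$, which follows from log-majorization for products of positive matrices [19, Sec. III.4]. Since $1+Y\le B^L$,
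$$
\|\ln(1+Y)\|_2\le|\ln\det(1+Y)|+Ck .
$$
By Sec. II B, $\ln\det(1+Y_w)$ is a sum of $kL$ variables with bounded moments. Also $|\operatorname{tr}HY|+|Q(Y)|$ is at most $1+R$ times a polynomial in $k$. By Cauchy–Schwarz, this event contributes negligibly.

We combine these estimates with Eq. (A4) and with $\|s\|_2^2/q\to\kappa/12$. Choosing among the $b$ best words gives

$$
\mathbb E\,\frac{R'^2-R^2}2\le\frac L{\sqrt q}\Big[-\Big(\mu-\sqrt{\kappa/12}-o(1)\Big)R+C\sqrt k\Big].\tag{B4}
$$

Because $\kappa<12\mu^2$, we can choose $R_*=C'\sqrt k$ so that the right side is at most $-\sqrt{k/q}$ whenever $R\ge R_*$.

## Appendix C: Recurrence

Fix a large $q$. By Eq. (B4) and optional stopping, the process almost surely visits $\{R_\ell<R_*\}$ infinitely often.

The drift of $R_\ell^2$ is bounded above everywhere by a constant $C_q$. For $R_\ell<R_*$ this follows from the bounds in item 4 of App. B. Thus $R_\ell^2+C_q(T-\ell)$ is a nonnegative supermartingale for $\ell\le T$, and

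$$
\mathbb P\Big(\max_{\ell\le T}R_\ell\ge\epsilon T\Big)\le\frac{C_q}{\epsilon^2T}.
$$

Summing over $T=2^j$ shows that

$$
R_\ell/\ell\to0\quad\text{a.s.}\tag{C1}
$$

Put $\omega_\ell=(\det G_\ell)^{1/k}$ and $\hat G_\ell=G_\ell/\omega_\ell$. When $R_\ell<R_*$, the increment $1+Y$ has the law it would have for a fixed word $w$.

The support of this law contains every $A$ with $0<A\le B^L$. Indeed, since $k\le d\le D-d$, we can choose $U_1$ with $F^\dagger U_1^\dagger P_{w_1}U_1F=B^{-L}A$. We then let each later unitary carry the range of one projector onto the range of the next.

Let $\mathcal O$ be a nonempty open set of positive matrices of determinant one. By the above, the probability of jumping into $\mathcal O$ under a fixed word is positive. It is lower semicontinuous in the starting point, so it is bounded below on the compact set $\{R\le R_*\}$.

We apply the conditional Borel–Cantelli lemma to a countable base of open sets. Almost surely, **every positive matrix of determinant one is a limit point of $\hat G_\ell$.**

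## Appendix D: The remaining levels

Let $\Pi_\ell=F_\ell F_\ell^\dagger$ and $N_\ell=(1-\Pi_\ell)M_{\ell L}$. We show that $N_\ell$ becomes negligible compared with the controlled frame.

**Decay of the frame.** Each word is selected with probability at most $1/b$. For nonnegative $f$, the conditional mean of $f(Y)$ under the rule is therefore at most $e^{L\eta}\,\mathbb Ef(Y_w)$ for a fixed $w$.

Since $\nu(-k/2,\dots,-k/2)=3k^3/8$, Eqs. (3) and (4) give

$$
\mathbb E\,\omega_\ell^{-k^2/2}\le\exp\big[\ell L\big(\eta+\tfrac38\kappa+o(1)\big)\big].
$$

By Borel–Cantelli,

$$
\liminf_{\ell\to\infty}\frac{\ln\omega_\ell}{\ell L}\ge-\frac{2\eta+\frac34\kappa+o(1)}{k^2}\quad\text{a.s.}\tag{D1}
$$

**Decay of the complement.** Let $\Pi_w$ project onto the range of $V_w$. For the selected word, $N_{\ell+1}=(1-\Pi_w)K_wN_\ell$.

Replace the first unitary $U_1$ of the block by $U_1W$. Here $W$ is the identity on the range of $F_\ell$ and an independent Haar unitary on its complement. This preserves the law of the block, and it changes neither the $V_w$ nor the selection. Averaging over $W$ gives

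$$
\mathbb E\big[\|N_{\ell+1}\|_2^2\,\big|\,\text{past}\big]=\|N_\ell\|_2^2\ \mathbb E\big[\zeta_{\text{selected}}\,\big|\,\text{past}\big],\qquad \zeta_w=\frac{\|(1-\Pi_w)K_w\|_2^2}{D-k}.
$$

For a single step, the numerator of $\zeta_w$ is exactly $B(d-k)$. For a fixed word, the same averaging at every step therefore yields

$$
\mathbb E\zeta_w=\Big(\frac{B(d-k)}{D-k}\Big)^L=1-\frac{(L+o(1))k}q .
$$

It remains to control the effect of selection. The trace norm of $\Pi_w-V_wV_w^\dagger$ is at most $k\|Y_w\|$, so

$$
(D-k)\zeta_w=\|K_w\|_2^2-\|K_w^\dagger V_w\|_2^2+O(k\|Y_w\|).
$$

The first two terms are $C\sqrt D$-Lipschitz, so they have bounded variance by Eq. (5). The last has mean absolute value $O(k^{3/2}q^{-1/2})=O(1)$. Hence $\mathbb E|\zeta_w-\mathbb E\zeta_w|=O(1/q)$, and selection changes the mean of $\zeta$ by $o(k/q)$.

Since $k/q=(\kappa+o(1))/k^2$, Borel–Cantelli gives

$$
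\limsup_{\ell\to\infty}\frac{\ln\|N_\ell\|_2^2}{\ell L}\le-\frac{\kappa-o(1)}{k^2}\quad\text{a.s.}\tag{D2}
$$

**The full spectrum.** The condition $\kappa>8\eta$ says that $\kappa>2\eta+\frac34\kappa$. For large $q$, Eqs. (D1) and (D2) then show that $\|N_\ell\|_2^2/\omega_\ell$ and $\|N_\ell\|_2^2/\omega_{\ell+1}$ decay exponentially.

Put $X_\ell=G_\ell^{-1/2}F_\ell^\dagger M_{\ell L}$. Then

$$
M_{\ell L}=F_\ell G_\ell^{1/2}X_\ell+N_\ell,\qquad X_\ell F_0=1,\qquad X_{\ell+1}-X_\ell=G_{\ell+1}^{-1/2}F_{\ell+1}^\dagger K_wN_\ell .
$$

We have $\|G_{\ell+1}^{-1}\|\le e^{R_{\ell+1}}/\omega_{\ell+1}$. By Eq. (C1), the increments of $X_\ell$ are summable. So $X_\ell$ converges to a matrix $X$, which has rank $k$ because $XF_0=1$.

By App. C, there is a subsequence along which $\hat G_\ell\to c\,(XX^\dagger)^{-1}$ for some $c>0$. Along it, $k$ squared singular values of $\omega_\ell^{-1/2}M_{\ell L}$ tend to $c$, and the others tend to zero. The record therefore lies in $\mathcal E_k$. This proves Proposition 5. ∎
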